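\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\E}{\mathrm{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}

\title{Gaussian errors are asymptotically least favorable for testing small functional effects at small levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Association tests for curves are designed with Gaussian theory, but are run at significance levels and allele frequencies for which normal approximations can fail. We show how to keep the Gaussian guarantees without any such approximation. Take any bounded procedure for a functional linear model with Gaussian errors of covariance $\Sigma$. We construct a statistic which uses $1+O(R)$ times as much data and has at most $1+O(R)$ times its mean squared error, for all independent centered errors with covariance at most $\Sigma$. Here $R\le1$ bounds the Mahalanobis norms of the mean curves, and the number of predictors is fixed. Consequently, as $R$ and the level tend to zero at a fixed power of at least one half, the sample size needed to test one set of effect curves against another under two moments is $1+o(1)$ times the Gaussian sample size. This is uniform over the two sets, the covariance and the dimension. For a single SNP we also treat an unknown covariance. A permutation test matches a Gaussian oracle at any allele frequency, provided that the level and the per-allele effect tend to zero, the errors are i.i.d.\ with uniformly integrable standardized squared projections, and the oracle's covariance includes a nugget which makes the effective dimension $o(N)$. Counterexamples show that the conditions on the level, the effect size and the effective dimension cannot be dropped.

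\medskip
\noindent\textit{Key words and phrases.} Functional data analysis, genome wide association study, functional linear model, heavy tails, rare variants, minimax testing.
\end{abstract}

\section{Introduction}

\subsection{Genome wide scans of curves}
Reimherr and Nicolae (2014) tested about 670{,}000 single nucleotide polymorphisms (SNPs) for association with the lung function curves of 540 children. Their statistic is a squared $L^2$ norm, and its weighted chi-square limit was used for $p$-values as small as $10^{-8}$. They report that tests based on principal components were unstable. A rare allele carried by the few children who determine a minor component could produce a very large signal. They leave open how the components should be weighted, and how the covariance between time points could be used without relying on principal components.

Behind these questions lies an apparent conflict between power and stability. Gaussian theory rewards tests which make aggressive use of the covariance and of the likely shape of the effect. Such tests can also be very sensitive to unusual subjects. Our goal is to determine how much of the power promised by Gaussian theory can be kept by a test which is valid for every error distribution. For small effects and small levels we show that, asymptotically, all of it can.

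\subsection{The functional linear model}
We work with the model
\begin{equation}\label{emodel}
Y_n(t)=\sum_{j=1}^p x_{nj}\beta_j(t)+\varepsilon_n(t),\qquad n=1,\dots,N,
\end{equation}
in a separable Hilbert space $\cH$. This may be $L^2[0,1]$, or $\mathbb{R}^M$ for raw measurements at $M$ common visits. We write $A\preceq B$ if $B-A$ is positive semidefinite. For a positive injective operator $\Sigma$, the Mahalanobis norm is
\[
\|b\|_\Sigma=\sup_{h\ne0}\frac{\ip hb}{\ip h{\Sigma h}^{1/2}},\qquad\text{so that}\qquad b\otimes b\preceq\|b\|_\Sigma^2\,\Sigma .
\]

To describe the result, take one predictor with values $\pm1$ and a covariance operator $\Sigma$. We wish to test $\beta\in\cB_0$ against $\beta\in\cB_1$ with level $\alpha$ and type II error $\eta\le1/2$. The sets $\cB_0$ and $\cB_1$ are arbitrary subsets of $\{\|\beta\|_\Sigma\le R\}$, where $R\le1$. Let $N_G$ be the number of subjects needed when the errors are known to be Gaussian with covariance $\Sigma$. Let $N_2$ be the number needed when we know only that they are independent, centered and have covariances $\preceq\Sigma$. We prove that
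\begin{equation}\label{emain}
N_G\le N_2\le\bigl\lceil(1+4R)(1+\gamma)N_G\bigr\rceil,\qquad
\gamma=6\sqrt{\frac{\log(16/\eta)}{\log(1/\alpha)}},
\end{equation}
whenever $\gamma\le1$. No convexity, smoothness or bound on the dimension is involved, and the value of $N_G$ need not be known.

\subsection{Alternative methodologies}
One approach is to keep the Gaussian statistic and prove that its tail is accurately approximated. Under three moments this works for $\log(1/\alpha)=o(N^{1/3})$, both for Student's statistic [Jing, Shao and Wang (2003)] and for Hotelling's [Jing et al.\ (2026), Liu et al.\ (2026)]. Fang and Koike (2023) and Chernozhukov and Chetverikov (2026) give further multivariate results. These theorems concern rejection regions of particular shapes. By modifying the statistic we can treat every rejection region and every level.

Closest in spirit is the work on mean estimation under two moments. Catoni (2012) and Lee and Valiant (2022) attain the Gaussian constant for a scalar mean at high confidence. Lugosi and Mendelson (2019) and Bartl and Mendelson (2025) attain Gaussian rates in high dimensions up to constant factors. In high dimensions, however, testing is often possible well below the estimation error, and the optimal test depends delicately on the alternative [Ingster and Suslina (2003), Addario-Berry et al.\ (2010), Abdalla, Paouris and Vershynin (2026)]. Rates of testing for functional linear models over smoothness classes are studied by Spitzner (2008) and Hilgert, Mas and Verzelen (2013).

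Asymptotic equivalence also transfers arbitrary procedures, but requires a known regular error density and a smooth regression function [Grama and Nussbaum (2002)]. In information theory, Shomorony and Avestimehr (2013) use the central limit theorem to show that Gaussian noise is worst for the capacity of a network. We are not aware of an earlier bound such as \eqref{emain} which is uniform over all testing problems.

\subsection{Overview}
Section~\ref{smeth} describes the procedure, first for one predictor, then for several, and then with an unknown covariance. Section~\ref{sframe} applies it to weighted principal component tests. Section~\ref{sex} gives examples and counterexamples, and Section~\ref{sdisc} discusses what remains open. Assumptions and theorems are stated in Appendix~\ref{sres} and proved in Appendix~\ref{sproofs}.

\section{Methodology}\label{smeth}

\subsection*{Single predictor}
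Suppose that $Y_n=x_n\beta+\varepsilon_n$, and put $s=\sum x_n^2$. The least squares estimator is a sum of independent contributions,
\[
\hat\beta=\sum_{n=1}^NV_n,\qquad V_n=x_nY_n/s .
\]
Let $\phi$ be any test or bounded estimator designed for an observation $Z\sim\cN(\beta,\Gamma)$, where $\Gamma=(1+4R)\Sigma/s$. Its mean $F(\beta)=\E_\beta\phi(Z)$ is smooth, however irregular $\phi$ may be. For a test, $F$ is the power function. Writing $\partial_v$ for the derivative in the direction $v$, we define
\begin{equation}\label{eT}
T\phi=\prod_{n=1}^N(1+\partial_{V_n})\,F(0)
=\sum_{k=0}^N\ \sum_{n_1<\dots<n_k}D^kF(0)[V_{n_1},\dots,V_{n_k}].
\end{equation}
Thus we expand $F(\hat\beta)$ in a Taylor series and delete every term in which some subject appears twice.

By Theorem~\ref{treg}, if $\max_n|x_n|\,\|\beta\|_\Sigma\le R$, then for every constant $c$,
\begin{equation}\label{erisk}
\E\|T\phi-c\|^2\le(1+R)\,\E_\beta\|\phi(Z)-c\|^2 .
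\end{equation}
We may take $c$ to be any feature of the true $\beta$. Since \eqref{erisk} holds at each $\beta$ separately, it transfers oracle inequalities as well as minimax bounds. For a test, we reject when $T\phi\ge1/2$. Taking $c=0$ and $c=1$ shows that each error probability is at most $4(1+R)$ times its Gaussian value. At small levels this factor can be removed by a slight increase in sample size, uniformly over all hypotheses. That is Theorem~\ref{ttest}, which gives \eqref{emain}.

Replacing powers of a mean by products over distinct subjects goes back to Hoeffding (1948), and is used to estimate functionals by Robins et al.\ (2008) and Zhou, Li and Zhang (2021). At $\beta=0$, the bound \eqref{erisk} is the orthogonality calculation which links symmetric statistics to Wiener chaos [Dynkin and Mandelbaum (1983)]. For i.i.d.\ samples of Poisson size, a related comparison can be derived from the Fock space isometry [Last and Penrose (2011)]. Our contribution at this step is to show that the single statistic \eqref{eT}, expanded at zero, satisfies the comparison at all small $\beta$ simultaneously, for a fixed design and heterogeneous errors. A small $\beta$ may still be arbitrarily many standard errors from zero.

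\subsection*{Multiple predictors}
In model \eqref{emodel}, let $\mathbf X$ be the design matrix, with rows $\mathbf x_n^T$, and regard $\beta=(\beta_1,\dots,\beta_p)$ as an element of $\cH^p$. We use \eqref{eT} with
\begin{equation}\label{eV}
V_n=(\mathbf X^T\mathbf X)^{-1}\mathbf x_n\otimes Y_n,\qquad
\Gamma=(1+4R)\,(\mathbf X^T\mathbf X)^{-1}\otimes\Sigma .
\end{equation}
The condition on the effects becomes $\|\E Y_n\|_\Sigma\le R$, and the factor in \eqref{erisk} becomes $(1+R)^{p^2}$. The null hypothesis may be composite, so tests of factors and interactions are covered. Covariates with large effects, such as age, must first be removed using a fit from independent data. The bounds then hold conditionally on that fit, provided that the remaining means have norm at most $R$.

\subsection*{Unknown covariance}
Now let $x_n$ be a standardized genotype, and let the intercept and the error covariance $C$ be unknown. We estimate both from the curves of a small fraction of the subjects. We choose a good Gaussian test for the estimated covariance plus a nugget $\kappa I$, apply \eqref{eT} to most of the other subjects, and calibrate by permuting the genotypes.

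Permutation guarantees the level, so the content of Theorem~\ref{tunknown} is its power statement. Consider an oracle with almost as many subjects, Gaussian errors and known covariance $\Sigma=C+\kappa I$. If it has power bounded away from zero on a class of effects at a vanishing level, then our test has power tending to one on the small effects in that class. Small means that $\max_n|x_n|\,\|\beta\|_\Sigma\to0$. This quantity is at most twice the norm of the per-allele effect, whatever the allele frequency.

We require $\tr(C\Sigma^{-1})=o(N)$, and a uniform integrability condition which holds if the projections of the errors have bounded kurtosis. For a fixed $C$ we have $\kappa\tr(C\Sigma^{-1})\to0$ as $\kappa\to0$, so any vanishing nugget with $N\kappa\to\infty$ is allowed. For $M=o(N)$ visits the nugget can be arbitrarily small.

\section{A unified framework}\label{sframe}
Let $(\hat\lambda_i,\hat v_i)$ be the nonzero eigenvalues and the eigenfunctions of $\hat C=N^{-1}\sum Y_n\otimes Y_n$. For a standardized predictor, Reimherr and Nicolae (2014) embed both the $L^2$ test and the principal component test in the family
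\[
\Lambda(w)=N\sum_i w_i\,\ip{\hat\beta}{\hat v_i}^2/\hat\lambda_i .
\]
If $\hat\beta$ is replaced by $Z\sim\cN(0,\hat C/N)$, this has exactly the distribution $\sum w_i\chi_i^2(1)$. So each weighting scheme defines a Gaussian test $\phi$.

Suppose that the genotypes are independent across subjects, with known mean and variance. Under the null hypothesis we can condition on the curves. Corollary~\ref{ccond} shows that if $\phi$ has nominal level $\alpha/4$, then the test $T\phi\ge1/2$ has true level at most $\alpha$. This holds for every $N$, $\alpha$ and allele frequency, and for any number of components. The curves and weights may come from any smoothing or selection step which does not use the genotypes. Our power guarantee for an estimated covariance concerns the split sample test of Section~\ref{smeth}, not this version.

A scalar calculation shows why the instability disappears. Let $\Gamma=1$ and $\phi=1\{Z>z\}$, so that $F(u)=\Phi(u-z)$. Suppose that one subject contributes $V_1=v$ and the others contribute nothing. The original test rejects once $v>z$. In contrast, $T\phi=\Phi(-z)+v\Phi'(z)$ reaches $1/2$ only when $v$ is of order $e^{z^2/2}$.

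\section{Examples}\label{sex}
Take $\cH=\mathbb R^M$, $\Sigma=I$ and $|x_n|=1$. Suppose that $\beta$ equals $(2r\log M/N)^{1/2}$ at $k=M^{1-b}$ unknown visits, where $1/2<b<1$, and is zero elsewhere. For Gaussian errors there is a sharp boundary in $(b,r)$ above which both error probabilities can tend to zero [Ingster and Suslina (2003), Donoho and Jin (2004)]. Here $R^2=2rk\log M/N$. So if $k\log M=o(N)$, Theorem~\ref{treg} shows that the same boundary is attained for all errors with covariance $\preceq I$. The visits need not be independent, and no moment beyond the second need exist.

The convergence in \eqref{emain} is slow, and at levels used in practice one should apply Theorem~\ref{treg} directly. As $R\to0$, it calls for a Gaussian test with errors $\alpha/4$ and $\eta/4$. For a one-sided scalar test with $\alpha=5\times10^{-8}$ and $\eta=0.2$, this increases the sample size by the factor $(5.573+1.645)^2/(5.327+0.842)^2\approx1.37$.

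Proposition~\ref{plimits} contains three counterexamples. The ratio $N_2/N_G$ need not tend to one if the level is fixed. For every fixed $R>0$, it need not tend to one as $\alpha\to0$. Finally, the oracle cannot be matched with an unknown covariance of effective dimension up to $2N+2$, even when the errors are Gaussian.

\section{Discussion}\label{sdisc}
For small effects at small levels, the choice of a weighting scheme can be separated from the question of stability. One may design a test entirely within the Gaussian model, using whatever is known about the effect and the covariance, and then apply the construction above. The benchmark is Gaussian power. A particular non-Gaussian error distribution may of course allow more.

The main practical gap is computation. In dimension $d$ with $\Gamma=I$, the statistic is the $2d$-dimensional integral $\E[\phi(\xi)\prod_n(1+\ip{\xi}{V_n}+i\ip{\xi'}{V_n})]$ over independent standard normal vectors $\xi,\xi'$. We do not have an efficient algorithm for large $d$, and we have not tried the method on data. It would also be useful to extend Theorem~\ref{tunknown} to related subjects and to covariates which are correlated with the genotype.

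\appendix
\section{Formal results}\label{sres}
We first give precise meanings to $\cN(\theta,\Gamma)$ and to \eqref{eT}. Let $\Gamma$ be bounded, positive and injective. Apply the Gram--Schmidt process for the inner product $\ip\cdot{\Gamma\cdot}$ to a fixed orthonormal basis, obtaining $h_1,h_2,\dots$. We call $(\ip{h_i}y)_i$ the \emph{coordinates} of $y$. An observation $Z\sim\cN(\theta,\Gamma)$ consists of the coordinates of $\theta$ plus a sequence $\xi$ of independent standard normal variables. If $\Gamma$ has finite trace, this is equivalent to observing a Gaussian random element. Tests may take values in $[0,1]$. If $\Gamma\preceq\Gamma'$, any power function attainable from $\cN(\theta,\Gamma')$ is attainable from $\cN(\theta,\Gamma)$, by adding independent noise.

For bounded measurable real $\phi$, let $A_k$ be the array of $k$th partial derivatives at zero of $F(u)=\E\phi(u+\xi)$. The Hermite expansion gives $\sum_k\|A_k\|^2/k!=\E\phi(\xi)^2$, where $\|A_k\|^2$ is the sum of squared entries. Let $T^{(d)}\phi$ be \eqref{eT} with all coordinates after the $d$th set to zero. Choose $d_j\uparrow\infty$ so that, for each $k\le N$, the entries of $A_k$ with some index above $d_j$ have norm at most $2^{-j}$. Put $T\phi=\lim_jT^{(d_j)}\phi$, or zero if the limit does not exist.

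If the $V_n$ are independent and $\E[V_n\otimes V_n]\preceq\Gamma$, then $\E B[V_{n_1},\dots,V_{n_k}]^2\le\|B\|^2$ for distinct indices and any finitely supported array $B$. So the limit exists almost surely, and $T^{(d)}\phi\to T\phi$ in mean square. In particular, $T$ is almost surely linear and $T1=1$. For $\phi$ with values in a separable Hilbert space, we apply $T$ to each component.

\subsection*{Known covariance bound}
\begin{theorem}\label{tcomp}
Let $V_1,\dots,V_N$ be independent and square integrable, with means $m_n$ and covariance operators $C_n$. Let $r$ be the dimension of the span of the $m_n$, and let $\theta=\sum m_n$. Suppose that, for some $\delta>0$,
\begin{equation}\label{ehyp}
e^\delta\sum_nC_n+(1+\delta^{-1})\sum_nm_n\otimes m_n\preceq\Gamma .
\end{equation}
Then for every bounded measurable $\phi$ with values in a separable Hilbert space, and every $c$ in that space,
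\[
\E\|T\phi-c\|^2\le(1+\delta)^r\,\E\|\phi(Z)-c\|^2,\qquad Z\sim\cN(\theta,\Gamma).
\]
If all $m_n=0$, the condition $\sum C_n\preceq\Gamma$ suffices and the factor is one.
\end{theorem}

\begin{assumption}\label{a1}
Model \eqref{emodel} holds with a fixed design of rank $p$. The errors are independent, centered and square integrable. Their covariance operators are $\preceq\Sigma$, where $\Sigma$ is a known bounded positive injective operator. For a known $R\in(0,1]$, we have $\|\E Y_n\|_\Sigma\le R$ for all $n$.
\end{assumption}

\begin{theorem}\label{treg}
Let Assumption~\ref{a1} hold, define $V_n$ and $\Gamma$ by \eqref{eV}, and let $Z\sim\cN(\beta,\Gamma)$. For $\phi$ and $c$ as in Theorem~\ref{tcomp},
\[
\E\|T\phi-c\|^2\le(1+R)^{p^2}\,\E\|\phi(Z)-c\|^2 .
\]
Suppose next that a rule selects action $j\in\{1,\dots,\ell\}$ with probability $\phi_j(Z)$. Then the rule which maximizes $T\phi_j$ selects each $j$ with probability at most $\ell^2(1+R)^{p^2}\E\phi_j(Z)$.
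\end{theorem}

\begin{theorem}\label{ttest}
Let $\Gamma$ be as in \eqref{eV}, let $0<\gamma\le1$, and put $K=4(1+R)^{p^2}$. Let $q$ be the power function of any test based on $\cN(\beta,(1+\gamma)\Gamma)$. Let $\alpha>0$ satisfy $K\alpha^{\gamma/4}\le1$. There is a single test based on $Y_1,\dots,Y_N$ such that, for all $\beta$ and all errors satisfying Assumption~\ref{a1},
\[
P(\text{reject})\le\alpha\quad\text{if }q(\beta)\le\alpha,
\qquad\text{and}\qquad
P(\text{accept})\le\frac{K\alpha^{\gamma^2/36}}{q(\beta)} .
\]
\end{theorem}

\begin{corollary}\label{csize}
Let $p=1$ and $|x_n|=1$, and let $\Sigma$ be injective with finite trace. Let $0<R\le1$ and $0<\eta\le1/2$, and suppose that $\log(1/\alpha)\ge36\log(16/\eta)$. Then \eqref{emain} holds for all $\cB_0,\cB_1\subset\{\|\beta\|_\Sigma\le R\}$.
\end{corollary}

\subsection*{Unknown covariance}
\begin{corollary}\label{ccond}
Let $Y_1,\dots,Y_N$ be fixed curves, not all zero, and let $X_1,\dots,X_N$ be independent with mean zero and variance one. On the span of the curves, put $V_n=X_nY_n/N$ and $\Gamma=\hat C/N$. If the test $\phi$ has level $\alpha/4$ under $\cN(0,\Gamma)$, then $P(T\phi\ge1/2)\le\alpha$.
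\end{corollary}

\begin{assumption}\label{a2}
For each $N$ we have $Y_n=\mu+x_n\beta+\varepsilon_n$, and all quantities may depend on $N$. The $x_n$ are fixed, take at most three values, and satisfy $\sum x_n=0$ and $\sum x_n^2=N$. The errors are i.i.d., centered and square integrable, with covariance $C$. For given numbers $\kappa_N>0$ and $1\le d_N=o(N)$, the operator $\Sigma=C+\kappa_NI$ satisfies $\tr(C\Sigma^{-1})\le d_N$. The variables $\ip h{\varepsilon_1}^2/\ip h{\Sigma h}$, over all $h\ne0$ and all $N$, are uniformly integrable.
\end{assumption}

\begin{theorem}\label{tunknown}
Fix $0<\gamma\le1$, let $\alpha_N\to0$, and let $\cB_N\subset\cH$ be arbitrary. There is a permutation $p$-value $\hat p$, computed from the randomly ordered data and from $\gamma,\alpha_N,\cB_N,\kappa_N,d_N$ only, with the following properties.
\begin{enumerate}
\item[(a)] If the curves are exchangeable, then $P(\hat p\le u)\le u$ for all $u\in[0,1]$ and all $N$.
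\item[(b)] Let Assumption~\ref{a2} hold. Suppose that there are level $\alpha_N$ tests of $\beta=0$, based on $\cN(\beta,(1+\gamma)\Sigma/N)$, whose power on $\cB_N$ is at least a constant $q_0>0$. Then for any $R_N\to0$, we have $\hat p/\alpha_N\to0$ in probability, uniformly over $\beta\in\cB_N$ with $\max_n|x_n|\,\|\beta\|_\Sigma\le R_N$.
\end{enumerate}
\end{theorem}

Since $\hat p/\alpha_N\to0$, half of the level can be given to a second test aimed at large effects, without affecting this guarantee.

\begin{proposition}\label{plimits}
In {\rm(a)} and {\rm(b)}, take $\cH=\mathbb R$, $\Sigma=1$, $x_n=1$, $\cB_0=\{0\}$ and $\cB_1=\{R\}$.
\begin{enumerate}
\item[(a)] If $\alpha=0.4$ and $\eta=0.5$, then $\liminf_{R\to0}N_2/N_G>2$.
\item[(b)] If $\eta$ and $R=2\sinh t>0$ are fixed, then $\liminf_{\alpha\to0}N_2/N_G\ge\sinh(2t)/(2t)>1$.
\item[(c)] If $d_N=o(N)$ is replaced by $d_N=2N+2$, no procedure has both properties in Theorem~\ref{tunknown}, even for Gaussian errors and one-point classes $\cB_N$.
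\end{enumerate}
\end{proposition}

\section{Proofs}\label{sproofs}

\begin{proof}[Proof of Theorem~\ref{tcomp}]
We work in coordinates, so that $\Gamma=I$. By treating components separately and subtracting $c$, we may take $\phi$ real and $c=0$. For kernels, $K\preceq K'$ means that $K'-K$ is positive semidefinite. By the Schur product theorem, this relation is preserved under multiplication by a positive semidefinite kernel.

\emph{Step 1: exponential functions.} Suppose first that the space is $\mathbb R^d$. The derivatives of $F$ at zero are Hermite coefficients, so $T$ extends to a continuous map from $L^2(\cN(0,I))$ to square integrable random variables. For $\phi_h(z)=\exp(\ip hz-|h|^2/2)$ we have $F(u)=e^{\ip hu}$ and $T\phi_h=\prod_n(1+\ip h{V_n})$. Therefore
\begin{align}
\E[\phi_h(Z)\phi_{h'}(Z)]&=e^{\ip{h+h'}\theta}\,e^{\ip h{h'}},\label{eK0}\\
\E[T\phi_h\,T\phi_{h'}]&=\prod_n\bigl\{(1+\ip h{m_n})(1+\ip{h'}{m_n})+\ip h{C_nh'}\bigr\}\notag\\
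&=e^{\ip{h+h'}\theta}\sum_{S\subset\{1,\dots,N\}}f_S(h)f_S(h')\prod_{n\in S}\ip h{C_nh'},\label{eK1}
\end{align}
where $f_S(h)=e^{-\ip h\theta}\prod_{n\notin S}(1+\ip h{m_n})$.

\emph{Step 2: the means.} Put $Q=\sum m_n\otimes m_n$ and $\lambda=1+\delta^{-1}$. We claim that
\begin{equation}\label{efock}
f_S(h)f_S(h')\preceq(1+\delta)^re^{\delta|S|}\,e^{\lambda\ip h{Qh'}} .
\end{equation}
The vector $a(h)=(\ip h{m_n})_{n\le N}$ ranges over an $r$-dimensional subspace $W$ of $\mathbb R^N$, and $\ip{a(h)}{a(h')}=\ip h{Qh'}$. We have $f_S(h)=g(a(h))$, where
\[
g(a)=\exp\Bigl(-\sum_na_n\Bigr)\prod_{n\notin S}(1+a_n)
\]
is entire on $W+iW\cong\mathbb C^r$. For complex $z$ we have $|1+z|^2\le\exp(2\operatorname{Re}z+|z|^2)$. Hence
\[
|g(a)|^2\le\exp\bigl(|a|^2-2\operatorname{Re}\ip ab\bigr),
\]
where $b$ is the projection onto $W$ of the indicator vector of $S$. Note that $|b|^2\le|S|$.

The entire functions which are square integrable for the weight $(\lambda/\pi)^re^{-\lambda|a|^2}$ form a Hilbert space. Its reproducing kernel at real points is $e^{\lambda\ip a{a'}}$ [Bargmann (1961)]. In this space,
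\[
\|g\|^2\le(\lambda/\pi)^r\int_{\mathbb C^r}e^{-|a|^2/\delta-2\operatorname{Re}\ip ab}\,da
=(\lambda\delta)^re^{\delta|b|^2}\le(1+\delta)^re^{\delta|S|}.
\]
The reproducing property and the Cauchy--Schwarz inequality give $g(a)g(a')\preceq\|g\|^2e^{\lambda\ip a{a'}}$ on $W$. This proves \eqref{efock}.

\emph{Step 3: summation.} For a positive semidefinite kernel $K$ we have $1\preceq1+K\preceq e^K$. By \eqref{efock} and then \eqref{ehyp}, the sum in \eqref{eK1} is
\begin{align*}
&\preceq(1+\delta)^re^{\lambda\ip h{Qh'}}\prod_n\bigl(1+e^\delta\ip h{C_nh'}\bigr)\\
&\preceq(1+\delta)^r\exp\Bigl\langle h,\Bigl(\lambda Q+e^\delta\sum_nC_n\Bigr)h'\Bigr\rangle
\preceq(1+\delta)^re^{\ip h{h'}} .
\end{align*}
If all $m_n=0$, then $f_S=1$. In that case Step 2 is not needed, and the same calculation gives the bound $e^{\ip h{h'}}$ when $\sum C_n\preceq I$.

Comparison with \eqref{eK0} proves the theorem for linear combinations of the $\phi_h$. These are dense in $L^2(\cN(0,I)+\cN(\theta,I))$, by uniqueness of Laplace transforms. Both sides of the inequality are continuous on that space, so it holds for all bounded $\phi$.

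\emph{Step 4: infinite dimension.} Condition \eqref{ehyp} is inherited by the first $d$ coordinates, and truncation does not increase $r$. The statistic $T^{(d)}\phi$ is the $d$-dimensional statistic for the function $z\mapsto\E\phi(z,\xi_{d+1},\xi_{d+2},\dots)$. By Step 3 and Jensen's inequality,
\[
\E(T^{(d)}\phi)^2\le(1+\delta)^r\,\E\phi(\theta^{(d)}+\xi)^2,
\]
where $\theta^{(d)}$ is the truncation of $\theta$. By \eqref{ehyp} each $m_n$ is in $\ell^2$, and hence so is $\theta$. The law of $\theta^{(d)}+\xi$ therefore converges in total variation to that of $\theta+\xi$. Letting $d\to\infty$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{treg}]
Put $a_n=(\mathbf X^T\mathbf X)^{-1}\mathbf x_n$ and $\Gamma_0=(\mathbf X^T\mathbf X)^{-1}\otimes\Sigma=\sum a_na_n^T\otimes\Sigma$. The means $m_n=a_n\otimes\E Y_n$ sum to $\beta$. They lie in $\mathbb R^p\otimes\operatorname{span}(\beta_1,\dots,\beta_p)$, so $r\le p^2$. By Assumption~\ref{a1},
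\[
\sum C_n\preceq\Gamma_0,\qquad\sum m_n\otimes m_n\preceq R^2\Gamma_0 .
\]
Since $e^R+R+R^2\le1+4R$ for $R\le1$, Theorem~\ref{tcomp} applies with $\delta=R$.

For the second claim, $\sum_jT\phi_j=1$ almost surely. So $j$ can be selected only if $T\phi_j\ge1/\ell$. Apply Markov's inequality to $(T\phi_j)^2$ and use $\phi_j^2\le\phi_j$.
\end{proof}

To remove the constant factor we use hypercontractivity. Its reverse form is used in a similar way to prove strong converses by Liu, van Handel and Verd\'u (2020). For $0<\rho<1$, let $U_\rho f(z)=\E f(\rho z+\sqrt{1-\rho^2}\,\xi)$. Write $\|f\|_s=(\E f(\xi)^s)^{1/s}$ for $f\ge0$, and let $t-1=(s-1)/\rho^2$. In any dimension, finite or not,
\begin{equation}\label{ehc}
\|U_\rho f\|_t\le\|f\|_s\quad\text{if }s>1,\qquad
\|U_\rho f\|_t\ge\|f\|_s\quad\text{if }s<1 .
\end{equation}
These inequalities are due to Nelson (1973) and Borell (1982), respectively.

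\begin{lemma}\label{lamp}
Let $0<\gamma\le1$ and $0<\alpha<1$. Let $\phi$ be a test based on $\cN(\theta,(1+\gamma)\Gamma)$, with power function $q$. There is a $\{0,1\}$-valued test $\psi$ based on $\cN(\theta,\Gamma)$ such that, for every $\theta$,
\[
\E_\theta\psi\le\alpha^{1+\gamma/4}\quad\text{if }q(\theta)\le\alpha,
\qquad\text{and}\qquad
\E_\theta(1-\psi)\le\alpha^{\gamma^2/36}/q(\theta).
\]
\end{lemma}

\begin{proof}
Put $\rho=(1+\gamma)^{-1/2}$ and $\tau=\alpha^{\gamma/12}$. In the coordinates of $(1+\gamma)\Gamma$, the observation available to $\psi$ is $\theta+\rho\xi$. Define $u(z)=\E\phi(z+\sqrt{1-\rho^2}\,\xi)$ and $\psi=1\{u>\tau\}$. Then $u(\theta+\rho\xi)=U_\rho f(\xi)$, where $f=\phi(\theta+\cdot)$ takes values in $[0,1]$ and has mean $q(\theta)$.

Use \eqref{ehc} with $s=2$ and $t=2+\gamma$. If $q(\theta)\le\alpha$, Markov's inequality gives
\[
\E_\theta\psi\le(\alpha/\tau^2)^{1+\gamma/2}=\alpha^{(1-\gamma/6)(1+\gamma/2)}\le\alpha^{1+\gamma/4}.
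\]
Next use \eqref{ehc} with $s=\gamma/(2+\gamma)\ge\gamma/3$, for which $t=-s$. It gives $\E(U_\rho f)^{-s}\le1/\E f^s\le1/q(\theta)$. Hence $\E_\theta(1-\psi)\le\tau^s/q(\theta)\le\alpha^{\gamma^2/36}/q(\theta)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{ttest}]
Take $\psi$ from Lemma~\ref{lamp}, and reject when $T\psi\ge1/2$. By Theorem~\ref{treg},
\[
P(\text{reject})\le4\E(T\psi)^2\le K\E_\beta\psi,\qquad
P(\text{accept})\le4\E(T\psi-1)^2\le K\E_\beta(1-\psi).
\]
The two bounds of the lemma finish the proof.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{csize} and~\ref{ccond}]
Gaussian errors with covariance $\Sigma$ are among those allowed, so $N_G\le N_2$. Suppose that $N_G<\infty$. By sufficiency, a test with errors $\alpha$ and $\eta$ can be based on $\cN(\beta,\Sigma/N_G)$. If $N\ge(1+4R)(1+\gamma)N_G$, then $(1+\gamma)\Gamma\preceq\Sigma/N_G$, so its power function may be used in Theorem~\ref{ttest}. We have $K\le8$ and $\alpha^{\gamma/4}\le\alpha^{\gamma^2/36}=\eta/16$. The resulting test has level $\alpha$, and its type II error is at most $\eta/\{2(1-\eta)\}\le\eta$.

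In Corollary~\ref{ccond} the $V_n$ are centered and their covariances sum to $\Gamma$. The last statement of Theorem~\ref{tcomp} gives $\E(T\phi)^2\le\alpha/4$, and Markov's inequality applies.
\end{proof}

The next lemma is a density ratio version of the urn comparisons of Diaconis and Freedman (1980).

\begin{lemma}\label{lurn}
An urn holds $N$ balls of at most three colors. Let $0<a<1$ and $k\le(1-a)N$. Any sequence of $k$ colors is at most $a^{-3}$ times as likely when drawing without replacement as when drawing with replacement.
\end{lemma}

\begin{proof}
Let color $c$ occur $n_c$ times in the urn and $k_c\le n_c$ times in the sequence. Put $u=k/N$, $g(t)=\log\{(1-t)/(1-u)\}$ and $G=\int_0^ug(t)\,dt$. The logarithm of the ratio of the two probabilities is
\[
\sum_c\sum_{i=0}^{k_c-1}g(i/n_c)-\sum_{i=0}^{k-1}g(i/N).
\]
The function $g$ is decreasing and changes sign at $u$. So the sum for color $c$ is at most $g(0)+n_cG$, while the last sum is at least $NG$. The total is at most $3g(0)\le3\log(1/a)$.
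\end{proof}

\begin{proof}[Proof of Theorem~\ref{tunknown}]
We drop the subscript from $\alpha_N$, $\kappa_N$ and $R_N$, and we may assume that $0<R\le1$. Fix $a\in(0,1/4)$ with $(1+a)^5<(1+\gamma)(1-2a)$.

\emph{Step 1: the test.} Put the subjects in uniformly random order. The first $N_0=\lfloor aN\rfloor$ form the pilot sample, and the next $N_1=\lfloor(1-2a)N\rfloor$ form the main sample. Let $\hat\mu$ be the mean of the pilot curves. Arrange the pilot differences $(Y_{2i-1}-Y_{2i})/\sqrt2$ in $J=\lfloor N_0/(2B)\rfloor$ blocks of size $B=\lceil(N/d_N)^{1/2}\rceil$. With $\hat C_j$ the empirical second moment operator of block $j$, put
\[
\sigma_j(h)=\ip h{(\hat C_j+\kappa I)h}^{1/2},\qquad\hat\sigma(h)=J^{-1}\sum_j\sigma_j(h).
\]
Blocking is a standard device in robust covariance estimation; see Mendelson and Zhivotovskiy (2020).

Fix a countable list of operators of the form $A+tI$, with $A$ positive semidefinite and compact and $t>0$, which is norm dense among all such operators. Let $\tilde\Sigma$ be the first member which satisfies
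\begin{equation}\label{esel}
(1+a)\hat\sigma(h)^2\le\ip h{\tilde\Sigma h}\le(1+a)^2\hat\sigma(h)^2\qquad\text{for all }h .
\end{equation}
If there is none, or if $J=0$, set $\hat p=1$. Otherwise put $\Gamma=(1+a)\tilde\Sigma/N_1$.

Among level $\alpha$ tests of $\beta=0$ based on $\cN(\beta,(1+a)\Gamma)$, take one whose worst-case power on $\cB_N$ is at least half of the supremum. This choice is made in advance for each member of the list. Let $\psi$ be the test obtained from it by Lemma~\ref{lamp}, with $a$ in place of $\gamma$. Compute $T=T\psi$ from the main sample, with
\[
V_n=x_n(Y_n-\hat\mu)/N_1 .
\]
Let $T'$ be the same statistic after an independent uniform permutation of all $N$ genotypes. Define $\hat p=P(T'\ge T\mid\text{ordered data})$.

If the curves are exchangeable, then after the random ordering the arrangement of the genotypes is uniform and independent of the curves. Both $\hat\mu$ and $\tilde\Sigma$ depend on the curves alone. This proves (a).

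\emph{Step 2: reduction to independent genotypes.} For (b), it is enough to consider an arbitrary sequence of effects satisfying its conditions. Let $P^*$ be the model in which the first $N_0+N_1$ genotypes, and the $N_1$ genotypes $x_n'$ used by $T'$, are all drawn independently from the empirical distribution of the $x_n$. That distribution has mean zero and variance one. Under $P$, the original and permuted arrangements are independent and uniform, and are independent of the errors. Two applications of Lemma~\ref{lurn} give
\begin{equation}\label{edom}
P(D)\le a^{-6}P^*(D)
\end{equation}
for every event $D$ determined by the pilot curves, $T$ and $T'$. Steps 3 and 4 are carried out under $P^*$.

\emph{Step 3: the pilot estimates.} The pilot curves are i.i.d.\ with mean $\mu$ and covariance $C_Y=C+\beta\otimes\beta$. Since $\max|x_n|\ge1$, we have $\|\beta\|_\Sigma\le R$, and so $\tr(C_Y\Sigma^{-1})\le d_N+1$. It follows that
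\[
\E\|\hat\mu-\mu\|_\Sigma^2\le(d_N+1)/N_0\to0 .
\]

Suppose that $\ip h{\Sigma h}=1$. Then $|\ip h{x_n\beta}|\le R$, and $1\le\E\sigma_j(h)^2\le1+R^2$. The squared projections of the pilot differences are uniformly integrable, and $B\to\infty$. The law of large numbers holds in $L^1$ uniformly over a uniformly integrable family. Hence $\E|\sigma_j(h)^2-1|\to0$, and so $\E\hat\sigma(h)\to1$, uniformly in such $h$.

For the fluctuations, let $\mathcal E=\{h:\ip h{\Sigma h}\le1\}$ and let $g_0,\dots,g_J$ be independent standard normal variables. Since $0\in\mathcal E$, Gaussian symmetrization gives
\[
\E\sup_{\mathcal E}|\hat\sigma(h)-\E\hat\sigma(h)|\le\frac{2\sqrt{2\pi}}J\,\E\sup_{\mathcal E}\sum_{j=1}^Jg_j\sigma_j(h).
\]
The number $\sigma_j(h)$ is the norm of $(\hat C_j^{1/2}h,\sqrt\kappa\|h\|)$ in $\cH\times\mathbb R$. Therefore
\[
\sum_j\{\sigma_j(h)-\sigma_j(h')\}^2\le\sum_j\ip{h-h'}{\hat C_j(h-h')}+J\kappa(\|h\|-\|h'\|)^2 .
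\]
Given the data, apply the Sudakov--Fernique inequality, by which a centered Gaussian process with larger increment variances has a larger expected supremum. The comparison process is $\ip hG+g_0\sqrt{J\kappa}\|h\|$, where $G$ is Gaussian with covariance $\sum\hat C_j$ and independent of $g_0$. After averaging over the data, its expected supremum over $\mathcal E$ is at most $\{J\tr(C_Y\Sigma^{-1})\}^{1/2}+J^{1/2}$. Since $d_N/J\to0$, we conclude that
\[
\sup_{h\ne0}\bigl|\hat\sigma(h)^2/\ip h{\Sigma h}-1\bigr|\to0\quad\text{in probability.}
\]
As $\Sigma\succeq\kappa I$, the list contains operators with arbitrarily small relative error from $(1+a)^{3/2}\Sigma$. So with probability tending to one, \eqref{esel} has a solution and
\[
(1+a/2)\Sigma\preceq\tilde\Sigma\preceq(1+a)^3\Sigma,\qquad(\|\hat\mu-\mu\|_\Sigma+R)^2\le a/2 .
\]
Call this event $\Omega$.

\emph{Step 4: the two statistics.} Condition on a pilot sample in $\Omega$. For large $N$,
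\[
(1+a)\Gamma\preceq(1+a)^5\Sigma/N_1\preceq(1+\gamma)\Sigma/N .
\]
The Gaussian test chosen in Step 1 therefore has power at least $q_0/2$ on $\cB_N$.

The $V_n$ are independent with mean $\beta/N_1$. The $V_n'=x_n'(Y_n-\hat\mu)/N_1$ are independent with mean zero. Write $Y_n-\hat\mu=\varepsilon_n+(\mu-\hat\mu+x_n\beta)$, and recall that $\varepsilon_n$ is centered and independent of $x_n$ and $x_n'$. The second moment operators of both $V_n$ and $V_n'$ are then
\[
\preceq N_1^{-2}\{1+(\|\hat\mu-\mu\|_\Sigma+R)^2\}\Sigma\preceq N_1^{-2}\tilde\Sigma .
\]
Also $\beta\otimes\beta\preceq R^2\tilde\Sigma$. Once $4R\le a$, condition \eqref{ehyp} holds for the $V_n$ with $\delta=R$ and $r\le1$. Theorem~\ref{tcomp} and Lemma~\ref{lamp} give
\[
P^*(\Omega,\ T<1/2)\le16\,\alpha^{a^2/36}/q_0,\qquad
P^*(\Omega,\ T'\ge1/2)\le4\,\alpha^{1+a/4}.
\]

\emph{Step 5: conclusion.} If $T\ge1/2$, then $\hat p\le P(T'\ge1/2\mid\text{ordered data})$. By \eqref{edom} and Markov's inequality, for every fixed $u>0$,
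\[
P(\hat p>u\alpha)\le a^{-6}\bigl\{P^*(\Omega^c)+16\,\alpha^{a^2/36}/q_0+4\,\alpha^{a/4}/u\bigr\}\to0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{plimits}]
In (a) and (b), $N_G=\lceil(z_\alpha+z_\eta)^2/R^2\rceil$, where $z_u=\Phi^{-1}(1-u)$.

(a) Under the null, let $Y_n=0$. Under the alternative, let $Y_n=R+R^{-1}$ with probability $R^2/(1+R^2)$, and $Y_n=0$ otherwise. The latter distribution has mean $R$ and variance one. A level $\alpha$ test accepts the sample of zeros with probability at least $1-\alpha$. Hence $\eta\ge(1-\alpha)(1+R^2)^{-N_2}$, which gives $R^2N_2\ge\log1.2>0.18$. On the other hand, $R^2N_G\to z_{0.4}^2<0.07$.

(b) Let $Y_n$ take the values $\sinh t\pm\cosh t$. Give the larger value probability $(1-\tanh t)/2$ under the null and $(1+\tanh t)/2$ under the alternative. The means are $0$ and $R$, both variances are one, and the Kullback--Leibler divergence is $2t\tanh t$. By Stein's lemma,
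\[
N_2\ge(1+o(1))\frac{\log(1/\alpha)}{2t\tanh t},\qquad\text{while}\qquad N_G\sim\frac{\log(1/\alpha)}{2\sinh^2t}.
\]

(c) Let $N$ be even, $x_n=\pm1$ and $d=2N+2$, and work in $\mathbb R\times\mathbb R^d$. Take $\alpha_N=1/N$, $\kappa_N=N^{-1/2}$, $\mu=0$ and the single alternative $\beta=(N^{-1/2},0)$. For $w\in\mathbb R^d$, let $\varepsilon_n=(\ip w{\xi_n},\xi_n)$, where the $\xi_n$ are standard normal in $\mathbb R^d$. The covariance has rank $d$ and annihilates $(1,-w)$. So $\tr(C\Sigma^{-1})\le d$, and for $|w|^2\le2$,
\[
N^{-1/2}/3\le\|\beta\|_\Sigma^2\le N^{-1/2}.
\]
Thus the effect is small, and the oracle's Neyman--Pearson test has power tending to one.

Now draw $w\sim\cN(0,I/d)$, and let $\Xi$ be the matrix with rows $\xi_n^T$. Given $\Xi$, the first coordinates of the $Y_n$ are Gaussian with covariance $\Xi\Xi^T/d$. Their mean is zero under the null and $N^{-1/2}x$ under the alternative, where $x=(x_1,\dots,x_N)^T$. By the formula for the mean of an inverse Wishart matrix, the Kullback--Leibler divergence between the two mixtures is
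\[
\frac1{2N}\,\E\bigl[x^T(\Xi\Xi^T/d)^{-1}x\bigr]=\frac d{2(d-N-1)}=1 .
\]
By the data processing inequality, a test with level $1/N$ for every $w$ has average power at most $(1+\log2)/\log N$. Since $P(|w|^2\le2)\ge1/2$, there is a $w$ with $|w|^2\le2$ at which the power is at most twice this bound. That tends to zero, contradicting Theorem~\ref{tunknown}(b).
\end{proof}

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abdalla, P., Paouris, G. and Vershynin, R. (2026). On the geometry of Gaussian mean shift detection. arXiv:2611.14264.

Addario-Berry, L., Broutin, N., Devroye, L. and Lugosi, G. (2010). On combinatorial testing problems. \textit{Ann. Statist.} \textbf{38} 3063--3092.

Bargmann, V. (1961). On a Hilbert space of analytic functions and an associated integral transform. \textit{Comm. Pure Appl. Math.} \textbf{14} 187--214.

Bartl, D. and Mendelson, S. (2025). Uniform mean estimation via generic chaining. Preprint.

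Borell, C. (1982). Positivity improving operators and hypercontractivity. \textit{Math. Z.} \textbf{180} 225--234.

Catoni, O. (2012). Challenging the empirical mean and empirical variance: A deviation study. \textit{Ann. Inst. Henri Poincar\'e Probab. Stat.} \textbf{48} 1148--1185.

Chernozhukov, V. and Chetverikov, D. (2026). High-dimensional moderate deviations and Gaussian bootstrap over rectangles. arXiv:2612.11551.

Diaconis, P. and Freedman, D. (1980). Finite exchangeable sequences. \textit{Ann. Probab.} \textbf{8} 745--764.

Donoho, D. and Jin, J. (2004). Higher criticism for detecting sparse heterogeneous mixtures. \textit{Ann. Statist.} \textbf{32} 962--994.

Dynkin, E. B. and Mandelbaum, A. (1983). Symmetric statistics, Poisson point processes, and multiple Wiener integrals. \textit{Ann. Statist.} \textbf{11} 739--745.

Fang, X. and Koike, Y. (2023). From $p$-Wasserstein bounds to moderate deviations. \textit{Electron. J. Probab.} \textbf{28}. arXiv:2205.13307.

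Grama, I. and Nussbaum, M. (2002). Asymptotic equivalence for nonparametric regression. \textit{Math. Methods Statist.} \textbf{11} 1--36.

Hilgert, N., Mas, A. and Verzelen, N. (2013). Minimax adaptive tests for the functional linear model. \textit{Ann. Statist.} \textbf{41} 838--869.

Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \textit{Ann. Math. Statist.} \textbf{19} 293--325.

Ingster, Yu. I. and Suslina, I. A. (2003). \textit{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer, New York.

Jing, B.-Y., Liu, Y., Wang, S. and Zhou, W. (2026). A geometric proof of multivariate self-normalized moderate deviations via ridge regularization. arXiv:2611.05822.

Jing, B.-Y., Shao, Q.-M. and Wang, Q. (2003). Self-normalized Cram\'er-type large deviations for independent random variables. \textit{Ann. Probab.} \textbf{31} 2167--2215.

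Last, G. and Penrose, M. D. (2011). Poisson process Fock space representation, chaos expansion and covariance inequalities. \textit{Probab. Theory Related Fields} \textbf{150} 663--690.

Lee, J. C. H. and Valiant, P. (2022). Optimal sub-Gaussian mean estimation in $\mathbb R$. In \textit{Proc. 62nd IEEE Symposium on Foundations of Computer Science}.

Liu, J., van Handel, R. and Verd\'u, S. (2020). Second-order converses via reverse hypercontractivity. \textit{Math. Stat. Learn.} \textbf{2} 103--163.

Liu, S.-H., Shao, Q.-M., Shi, H. and Xu, J.-Y. (2026). Sharp moderate deviations and uniform Berry--Esseen bounds for Hotelling's $T^2$-statistic via Stein's method. arXiv:2611.08074.

Lugosi, G. and Mendelson, S. (2019). Sub-Gaussian estimators of the mean of a random vector. \textit{Ann. Statist.} \textbf{47} 783--794.

Mendelson, S. and Zhivotovskiy, N. (2020). Robust covariance estimation under $L_4$--$L_2$ norm equivalence. \textit{Ann. Statist.} \textbf{48} 1648--1664.

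Nelson, E. (1973). The free Markoff field. \textit{J. Funct. Anal.} \textbf{12} 211--227.

Reimherr, M. and Nicolae, D. (2014). A functional data analysis approach for genetic association studies. \textit{Ann. Appl. Stat.} \textbf{8} 406--429.

Robins, J., Li, L., Tchetgen, E. and van der Vaart, A. (2008). Higher order influence functions and minimax estimation of nonlinear functionals. In \textit{Probability and Statistics: Essays in Honor of David A. Freedman} 335--421. IMS.

Shomorony, I. and Avestimehr, A. S. (2013). Worst-case additive noise in wireless networks. \textit{IEEE Trans. Inform. Theory} \textbf{59} 3833--3847.

Spitzner, D. J. (2008). A powerful test based on tapering for use in functional data analysis. \textit{Electron. J. Stat.} \textbf{2}. arXiv:0801.2224.

Zhou, F., Li, P. and Zhang, C.-H. (2021). High-order statistical functional expansion and its application to some nonsmooth problems. Preprint.

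\endgroup
\end{document}
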